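# Order-dependent generalization bounds for parametrized quantum circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Encoding-dependent generalization bounds for parametrized quantum circuits (PQCs) treat the data-encoding strategy as an unordered collection of gates. We ask whether the order of these gates affects how much training data is needed, and we determine the largest possible effect. We construct a data distribution and two layers, with $N$ Pauli rotations in total, such that $\mathrm{poly}(N)$ samples guarantee generalization for arbitrary trainable gates, while $2^{\Omega(\sqrt N)}$ samples are needed once the layers are exchanged. We then prove that nothing worse can happen. For any $N$ encoding gates of bounded locality and any distribution, if $e^L$ samples suffice for one order, where $\ln N\le L\le N$, then $\exp O\big(\sqrt{NL/\ln(eN/L)}\big)$ samples suffice for all orders at once, with a constant-factor loss in accuracy. This exponent is optimal throughout the range of $L$. The proof rests on a covering bound for the product states that lie near a low-dimensional subspace. Finally, for independent features with one Pauli rotation each, we show that the logarithm of the sample complexity is given, up to lower-order and polylogarithmic terms, by an explicit entropy that is the same for every order.

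## 1 Introduction

A PQC that processes classical data receives its input through encoding gates. In data re-uploading models [2], these gates are spread over several layers, with trainable gates in between. The designer therefore has two decisions to make about the encoding: which gates to use, and in which order to apply them.

The first decision is well studied. The encoding gates fix the frequency spectrum $\Omega$ of the model [3]. For integer spectra, Caro, Gil-Fuster, Meyer, Eisert and Sweke [1] proved that about $|\Omega|$ samples guarantee generalization, however large the trainable part may be. Their data-encoding strategy lists the Hamiltonians used for each coordinate, but does not record where they stand in the circuit. This loses nothing in a frequency count, because $\Omega$ is a sumset.

Here we study the second decision. We fix the encoding gates and the distribution of the inputs, leave the trainable part unrestricted, and compare the sample complexities of different orders. The answer is governed by the function

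$$
\Gamma(N,L)=\sqrt{\frac{NL}{\ln(eN/L)}},\qquad \ln N\le L\le N, \tag{1}
$$

where $N$ is the number of encoding gates. Reordering can raise a sample complexity of $e^{O(L)}$ to $e^{\Theta(\Gamma(N,L))}$, and no further (Theorems 5 and 7). In particular, a polynomial sample complexity can become $2^{\Theta(\sqrt N)}$, whereas a sample complexity of $2^{o(N)}$ always remains $2^{o(N)}$.

The extremal example uses one Pauli rotation per feature, and its features are correlated. For the same gates and independent features, we obtain an entropy formula for the sample complexity in which the order does not appear (Theorem 8).

### 1.1 Structure of this work

Section 2 fixes our notion of sample complexity and poses the questions. Section 3 defines the model classes, and Section 4 reviews earlier work. Section 5 proves the upper bound on the effect of reordering. Section 6 contains the matching construction and the case of independent features. We discuss the results in Section 7 and conclude in Section 8. Standard inequalities are collected in Appendix A.

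## 2 Motivation: Generalization under a fixed data distribution

Let $P$ be a distribution on $[0,2\pi)^d$, and let $\mathcal F$ be a class of functions with values in $[-1,1]$. Its Rademacher complexity is

$$
\mathcal R_m(\mathcal F)=\mathbb E\,\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_if(x_i),
$$

where the inputs $x_i\sim P$ and the uniform signs $\sigma_i$ are independent.

This quantity controls uniform generalization from both sides. For a $1$-Lipschitz loss and any distribution of the labels, the expected supremum over $\mathcal F$ of the generalization gap is at most $2\mathcal R_m(\mathcal F)$ [5]. For the absolute loss and uniformly random labels $\pm1$, it equals $\mathcal R_m(\mathcal F)$. We therefore call the smallest $m$ with $\mathcal R_m(\mathcal F)\le\varepsilon$ the *sample complexity* of $\mathcal F$ at accuracy $\varepsilon$.

A frequency count bounds this number for all distributions and all orders simultaneously. For one Pauli rotation on each of $N$ features, the count is $3^N$. A given distribution may allow far fewer samples, and one would like to use this when selecting a model. It is then necessary to know whether the encoding strategy still contains the relevant information. This leads to two questions.

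(a) *For a fixed encoding strategy and data distribution, by how much can the sample complexity depend on the order of the encoding gates?*

(b) *Is there a natural family of distributions for which the order can be ignored and the sample complexity can be computed?*

## 3 Model classes with an encoding schedule

As in Ref. [1], a data-encoding strategy consists of gates

$$
S_j(x)=\exp\big(-ix^{(i_j)}H_j\big),\qquad j=1,\dots,N.
$$

Each $H_j$ acts on $\kappa$ qubits, after padding with identities if necessary, and we write $D=4^\kappa$. The spectra of the $H_j$ are arbitrary. Every nontrivial Pauli string is unitarily equivalent to a single-qubit $Z$, so $\kappa=1$ covers all Pauli encodings.

**Definition 1 (Schedules and their model classes).** A *schedule* $\tau$ is an ordered partition of the encoding gates into layers. The gates of one layer act on disjoint qubits. If the layers implement $S_{[1]}(x),\dots,S_{[r]}(x)$, then $\mathcal F_\tau$ is the class of all functions

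$$
f(x)=\langle\psi(x)|M|\psi(x)\rangle,\qquad \psi(x)=W_rS_{[r]}(x)\cdots W_1S_{[1]}(x)W_0|0\rangle .
$$

Here the number of qubits, the unitaries $W_0,\dots,W_r$ and the observable $M$ with $\|M\|\le1$ are arbitrary. We set $\mathcal F_{\rm all}=\bigcup_\tau\mathcal F_\tau$, and denote the sample complexities of these classes by $m_\tau(\varepsilon)$ and $m_{\rm all}(\varepsilon)$.

One embedding is available under every schedule. Apply each $S_j(x)$ to half of its own maximally entangled state, and call the result $\phi_j(x)\in\mathbb C^D$. In any order, this prepares the product state

$$
\phi(x)=\bigotimes_{j=1}^N\phi_j(x),\qquad \langle\phi_j(x),\phi_j(x')\rangle=2^{-\kappa}\operatorname{Tr}\big[S_j(x)^\dagger S_j(x')\big]. \tag{2}
$$

We write $\bar\rho=\mathbb E\,\phi(x)\phi(x)^\dagger$ for its average under $P$.

Throughout, $N\ge3$. The letter $C$ denotes absolute constants, and $c_\varepsilon,C_\varepsilon$ denote positive constants that depend only on $\varepsilon$. Their values may change between occurrences. For $\ln N\le L\le N$ we abbreviate

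$$
u=N/L,\qquad k_0=L/\ln(eu).
$$

Then $k_0\ge1/2$ and $\Gamma(N,L)=\sqrt{Nk_0}=L\sqrt{u/\ln(eu)}$.

## 4 Prior and related work

### 4.1 Bounds that do not depend on the order

Frequency-counting bounds [1, 6] allow an unrestricted trainable part. They inherit the invariance of the spectrum under rearrangement of the gates, which is examined in Ref. [4]. A second line of work bounds the generalization gap by the number of trainable gates [7]. The PAC-Bayesian bounds of Ref. [8] depend on the trained channels, and remain unchanged when encoding channels are inserted between them. Margin bounds for parametrized encodings are given in Ref. [9]. These latter results control the trainable part, and so do not compare the classes of Definition 1.

### 4.2 Distribution-dependent bounds and the role of the architecture

The closest distribution-dependent result is due to Banchi, Pereira and Pirandola [10]. For a *fixed* pure-state embedding with average state $\bar\rho$, they show that $O\big((\operatorname{Tr}\sqrt{\bar\rho})^2/\varepsilon^2\big)$ samples suffice to train the measurement. Jose and Simeone [11] study Rademacher complexities of parametrized embeddings in transfer learning. Theorem 5 converts any bound for the single embedding (2) into a bound for all re-uploading circuits with the same encoding gates. For independent features, Theorem 8 replaces the Rényi entropy in Ref. [10] by the smaller von Neumann entropy, allows all trainable embeddings, and gives a matching lower bound.

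The architecture is known to matter in other respects. Jerbi et al. [12] separate re-uploading models from linear models in the resources needed to learn parities. The attainable Fourier coefficients depend on how the uploads are arranged [13], and sequential strategies can outperform parallel ones in discriminating unitaries [14]. To our knowledge, the effect of the order on sample complexity has not been determined before.

Several of our tools come from elsewhere. The covering argument combines the idea behind Alon's rank bound for nearly orthogonal vectors [18] with a perceptron-style construction of covers [19]. The example in Section 6.1 resembles the locking of classical correlations [15]. It uses phase accumulation in GHZ states [16] and the standard construction of variables with limited independence [17]. Section 6.2 uses a hybrid argument [20], typical subspaces [21], and a trace-norm duality also employed in Ref. [22].

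## 5 Generalization bounds for all schedules from a single one

The proof has three steps. If one schedule generalizes, most of the states $\phi(x)$ have large overlap with a small subspace. Product states with this property can be covered by few small balls. On each such ball, every schedule has small Rademacher complexity.

### 5.1 From Rademacher complexity to a subspace

We write $\Pi_V$ for the orthogonal projector onto a subspace $V$.

**Lemma 2 (A subspace that captures the data).** *For every schedule $\tau$ and every $m$, there is a subspace $V$ with $\dim V\le m$ such that*

$$
P\big(\|\Pi_V\phi(x)\|^2<1/2\big)\le16\,\mathcal R_m(\mathcal F_\tau).
$$

*Proof.* Let $V$ be spanned by the eigenvectors of $\bar\rho$ with eigenvalue at least $1/m$. Let $p$ be the probability of the event in the statement. Put $v(x)=(I-\Pi_V)\phi(x)$ on this event and $v(x)=0$ otherwise. Then $\mathbb E\,vv^\dagger\preceq I/m$, and $1/2<\|v\|^2\le1$ on the event.

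Write $v_i=v(x_i)$ and $Y=\sum_i\sigma_iv_iv_i^\dagger$. Optimizing the observable for the embedding (2) gives

$$
m\,\mathcal R_m(\mathcal F_\tau)\ge\mathbb E\Big\|\sum_i\sigma_i\phi(x_i)\phi(x_i)^\dagger\Big\|_1\ge\mathbb E\|Y\|_1 .
$$

For the second inequality, average out the signs of the points outside the event and compress to $V^\perp$.

We have $\mathbb E\operatorname{Tr}Y^2\ge mp/4$. In $\mathbb E\operatorname{Tr}Y^4$, only terms with paired indices survive. For $i\ne j$, each of the three pairings contributes at most $\mathbb E|\langle v_i,v_j\rangle|^2\le p/m$. Thus $\mathbb E\operatorname{Tr}Y^4\le mp+3m^2p/m=4mp$. For $p>0$, Hölder's inequality yields

$$
\mathbb E\|Y\|_1\ge\frac{(\mathbb E\operatorname{Tr}Y^2)^{3/2}}{(\mathbb E\operatorname{Tr}Y^4)^{1/2}}\ge\frac{mp}{16}. \qquad\blacksquare
$$

### 5.2 Covering numbers of product states near a subspace

For product unit vectors $a=\bigotimes_ja_j$ and $c=\bigotimes_jc_j$ in $(\mathbb C^D)^{\otimes N}$, define

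$$
\Delta(a,c)=\sum_{j=1}^N\big(1-|\langle a_j,c_j\rangle|^2\big)=\frac12\sum_{j=1}^N\|a_ja_j^\dagger-c_jc_j^\dagger\|_F^2 .
$$

Then $\sqrt\Delta$ satisfies the triangle inequality, and $|\langle a,c\rangle|^2\le e^{-\Delta(a,c)}$. An *$r$-ball* is a set of product states of the form $\{a:\Delta(a,c)\le r\}$.

The overlap bound alone gives a cover with $r=O(\ln m)$ for the states near an $m$-dimensional subspace. The optimal exponent in Theorem 5 requires a smaller radius.

**Lemma 3 (Covering bound).** *Let $m\ge1$, $\dim V\le m$ and $0<\alpha\le e^{-12}$. Let $\mathcal A$ be the set of product unit vectors with $\|\Pi_Va\|^2\ge1/2$. Then $\mathcal A$ is covered by $K$ many $r_0$-balls, where*

$$
r_0=\max\Big\{64,\ \frac{8\ln(16m)}{\ln(1/\alpha)}\Big\},\qquad \ln K\le CD\alpha^{-6}\ln(8m).
$$

*Proof.* We use the following observation twice.

$(*)$ A family of vectors $v_i$ with $\|v_i\|\le1$, $\|\Pi_Vv_i\|\ge1/2$ and $|\langle v_i,v_j\rangle|\le1/(8m)$ for $i\neq j$ has fewer than $8m$ members.

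Indeed, $8m$ such vectors would have a Gram matrix of norm less than $2$. This would give $2m\le\operatorname{Tr}[\Pi_V\sum_iv_iv_i^\dagger]<2m$.

Set $r_1=2\ln(8m)$. By $(*)$, a maximal subset of $\mathcal A$ with pairwise $\Delta>r_1$ has fewer than $8m$ elements. The $r_1$-balls around these elements cover $\mathcal A$. If $r_1\le r_0$, we are done. Otherwise we refine the cover using the following claim.

**Claim.** *If $r\ge r_0$, the intersection of $\mathcal A$ with an $r$-ball is covered by at most*

$$
1+8m\big(5+(3/\alpha)^{16Dr/\alpha^2}\big) \tag{3}
$$

*many $(1-\alpha^2/2)r$-balls.*

Let $c$ be the center of the $r$-ball. One ball around $c$ covers the points with $\Delta(a,c)\le r/2$. Let $\mathcal A'$ consist of the remaining points of the intersection. For $a\in\mathcal A'$, choose the phases of its factors so that

$$
a_j=\gamma_jc_j+w_j,\qquad\gamma_j\ge0,\qquad w_j\perp c_j .
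$$

Put $\delta_j=\|w_j\|^2$, $t_j=\gamma_jw_j$ and $t=(t_1,\dots,t_N)$. Then $\|t\|^2\le\sum_j\delta_j\le r$. Primed symbols refer to a second point $a'\in\mathcal A'$. Call $a$ and $a'$ *linked* if

$$
|\langle t,t'\rangle|>\alpha r\qquad\text{or}\qquad\sum_j\delta_j\delta_j'>\alpha^2r. \tag{4}
$$

*Step 1: Pairwise unlinked families are small.* Let $\hat n=\sum_j(I-c_jc_j^\dagger)$, with the $j$-th term acting on the $j$-th factor. Let $\Pi_>$ project onto the eigenspaces of $\hat n$ with eigenvalue greater than $r/4$. In the state $a$, the observable $\hat n$ is a sum of independent Bernoulli variables with total mean greater than $r/2$. The Chernoff bound gives $\|(I-\Pi_>)a\|^2\le e^{-r/16}\le e^{-4}$. Hence

$$
\|\Pi_V\Pi_>a\|\ge2^{-1/2}-e^{-2}>1/2 .
$$

Suppose that $a$ and $a'$ are not linked, and consider the polynomial

$$
g(z)=\langle a,z^{\hat n}a'\rangle=\prod_j\big(\gamma_j\gamma_j'+z\langle w_j,w_j'\rangle\big).
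$$

The squared modulus of the $j$-th factor is at most $1+2\operatorname{Re}(z\langle t_j,t_j'\rangle)+|z|^2\delta_j\delta_j'$. For $|z|=1/\alpha$, it follows that

$$
|g(z)|^2\le\exp\Big(2\operatorname{Re}\big(z\langle t,t'\rangle\big)+|z|^2\sum_j\delta_j\delta_j'\Big)\le e^{3r}.
$$

By Cauchy's estimate, the coefficient of $z^l$ has modulus at most $e^{3r/2}\alpha^l$. Summing over $l>r/4$ gives

$$
|\langle\Pi_>a,\Pi_>a'\rangle|\le2e^{3r/2}\alpha^{r/4}\le2\alpha^{r/8}\le\frac1{8m}.
$$

By $(*)$, a maximal pairwise unlinked family in $\mathcal A'$ has fewer than $8m$ members. We fix such a family and place a ball at each member. Every other $a\in\mathcal A'$ is linked to some member $a'$.

*Step 2: The first alternative in (4).* Choose $\omega\in\{\pm1,\pm i\}$ with $\operatorname{Re}\langle\omega t',t\rangle\ge\alpha r/\sqrt2$. Set $v=\omega\alpha t'/\sqrt2$, and define a new center by

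$$
\tilde c_j=\frac{c_j+v_j}{\sqrt{1+\|v_j\|^2}} .
$$

These are unit vectors because $v_j\perp c_j$. With $F_j=|\langle\tilde c_j,a_j\rangle|^2\le1$, we have

$$
F_j+\|v_j\|^2\ge F_j(1+\|v_j\|^2)=|\gamma_j+\langle v_j,w_j\rangle|^2\ge1-\delta_j+2\operatorname{Re}\langle v_j,t_j\rangle .
$$

Summing over $j$ yields

$$
\Delta(a,\tilde c)\le r-2\operatorname{Re}\langle v,t\rangle+\|v\|^2\le r-\alpha^2r+\alpha^2r/2 .
$$

This case needs four centers for each $a'$.

*Step 3: The second alternative in (4).* Let $E=\{j:\delta_j'>\alpha^2/4\}$. This set depends only on $a'$, and $|E|\le4r/\alpha^2$. The indices outside $E$ contribute at most $\alpha^2r/4$ to $\sum_j\delta_j\delta_j'$. Therefore $\sum_{j\in E}\delta_j\ge3\alpha^2r/4$.

Fix an $(\alpha^2/4)$-net of the unit sphere of $\mathbb C^D$ with at most $(3/\alpha)^{4D}$ points. For $j\in E$, replace $c_j$ by the net point nearest to $a_j$. The indices in $E$ now contribute at most $|E|\alpha^4/16\le\alpha^2r/4$ to $\Delta$. The new center $\tilde c$ thus satisfies $\Delta(a,\tilde c)\le r-\alpha^2r/2$. There are at most $(3/\alpha)^{4D|E|}$ such centers for each $a'$. This proves the claim.

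Since $r_1/r_0\le\ln(1/\alpha)$, at most $\lceil2\alpha^{-2}\ln\ln(1/\alpha)\rceil\le\alpha^{-3}$ rounds of refinement reduce $r_1$ to at most $r_0$. For $r\le r_1$, the logarithm of (3) is at most $CD\alpha^{-3}\ln(8m)$. Adding these logarithms over all rounds gives the bound on $\ln K$. $\blacksquare$

### 5.3 From a cover to a generalization bound

**Lemma 4 (Rademacher complexity on a ball).** *Let $r>0$, and let $x_0,x_1,\dots,x_n$ be inputs with $\Delta(\phi(x_i),\phi(x_0))\le r$ for all $i$. Then*

$$
\mathbb E_\sigma\sup_{f\in\mathcal F_{\rm all}}\sum_{i=1}^n\sigma_if(x_i)\le e^{2\sqrt{DNr}}\sqrt n .
$$

*Proof.* Let $U_0=I,U_1,\dots,U_{D-1}$ be the Pauli strings on $\kappa$ qubits, and expand

$$
S_j(x)=\sum_{l=0}^{D-1}b_{j,l}(x)\,S_j(x_0)U_l .
$$

Here $\sum_l|b_{j,l}(x)|^2=1$ and $b_{j,0}(x)=\langle\phi_j(x_0),\phi_j(x)\rangle$. For a multi-index $\mu$, put $b_\mu=\prod_jb_{j,\mu_j}$, and let $|\mu|$ count its nonzero entries.

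Under any schedule, the output state is linear in each gate. Thus $\psi(x)=\sum_\mu b_\mu(x)v_\mu$, where $v_\mu$ is the output obtained when gate $j$ is replaced by the unitary $S_j(x_0)U_{\mu_j}$. Each $v_\mu$ is a unit vector. Every $f\in\mathcal F_{\rm all}$ is therefore a linear combination of the functions $\bar b_\mu b_\nu$, with coefficients of modulus at most one.

For $z>0$, we have $\sum_\mu z^{-|\mu|}\le e^{DN/z}$ and $\sum_\mu z^{|\mu|}|b_\mu(x_i)|^2\le e^{zr}$. By the Jensen and Cauchy–Schwarz inequalities, the expectation in the statement is at most

$$
\sum_{\mu,\nu}\Big(\sum_i|b_\mu(x_i)b_\nu(x_i)|^2\Big)^{1/2}
\le\Big(\sum_\mu z^{-|\mu|}\Big)\Big(\sum_i\Big[\sum_\mu z^{|\mu|}|b_\mu(x_i)|^2\Big]^2\Big)^{1/2}
\le e^{DN/z+zr}\sqrt n .
$$

Choose $z=\sqrt{DN/r}$. $\blacksquare$

**Theorem 5 (Generalization bound under reordering).** *Consider any strategy with $N$ encoding gates on $\kappa$ qubits each, and any distribution $P$. Let $\ln N\le L\le N$ and $0<\varepsilon<1$. If $m_\tau(\varepsilon)\le e^L$ for some schedule $\tau$, then*

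$$
m_{\rm all}(17\varepsilon)\le\varepsilon^{-2}\exp\big(C4^\kappa\,\Gamma(N,L)\big).
$$

*Proof.* Lemma 2 provides a subspace $V$ with $\dim V\le e^L$ such that $X=\{x:\|\Pi_V\phi(x)\|^2\ge1/2\}$ has probability at least $1-16\varepsilon$. Apply Lemma 3 with $\alpha=e^{-12}u^{-1/24}$. Since $\ln(1/\alpha)\ge\ln(eu)/24$ and $k_0\ge1/2$, we obtain

$$
r_0\le Ck_0,\qquad\ln K\le CDLu^{1/4}\le CD\,\Gamma(N,L).
$$

Partition $X$ into at most $K$ cells, according to the first ball that contains $\phi(x)$. Any two points of one cell satisfy $\Delta\le4r_0$.

For a sample of size $m$, bound the contribution of each point outside $X$ by one, and apply Lemma 4 within each cell. If the cells contain $n_1,\dots,n_K$ points, then $\sum_l\sqrt{n_l}\le\sqrt{Km}$. Hence

$$
\mathcal R_m(\mathcal F_{\rm all})\le16\varepsilon+e^{4\sqrt{DNr_0}}\sqrt{K/m}.
$$

The theorem follows because $\sqrt{Nr_0}\le C\,\Gamma(N,L)$. $\blacksquare$

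**Remark 6 (A criterion in terms of a classical kernel).** The conclusion also holds if the eigenvalues of $\bar\rho$ beyond the $\lfloor e^L\rfloor$ largest sum to at most $\varepsilon$. Markov's inequality then replaces Lemma 2. The nonzero eigenvalues of $\bar\rho$ are those of the kernel $\langle\phi(x),\phi(x')\rangle$ under $P$. By (2), this kernel is a product of $N$ traces of small matrices, so the criterion involves no trainable circuit.

## 6 Order-dependent generalization for Pauli encodings

We now take $d=N$ and encode each coordinate once, by $S_j(x)=\exp(-ix^{(j)}Z)$.

### 6.1 Exchanging two layers

In the following construction, one group of features holds a short key. A second group holds a long message, written in small rotation angles whose signs are masked by the key. A circuit that receives the key first can prepare a state on which these angles add up. A circuit that receives it afterwards has already missed this opportunity.

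We will repeatedly use that, for a unit vector $\psi$, any vector $\tilde\psi$ and $\|M\|\le1$,

$$
\big|\langle\psi|M|\psi\rangle-\langle\tilde\psi|M|\tilde\psi\rangle\big|\le2\|\psi-\tilde\psi\|+\|\psi-\tilde\psi\|^2. \tag{5}
$$

**Theorem 7 (Optimality of the reordering bound).** *Let $0<\varepsilon<1$ and $\ln N\le L\le N$. There are a distribution $P$ and a partition of the gates into two layers $A$ and $B$ such that*

$$
m_{(B,A)}(\varepsilon)\le e^{C_\varepsilon L}\qquad\text{and}\qquad m_{(A,B)}(1/2)\ge2^{\Gamma(N,L)/16}.
$$

*Moreover, $P$ is uniform on a finite set, and $\mathcal F_{(A,B)}$ realizes every $\pm1$ labeling of this set.*

*Proof.* Suppose that a class realizes every labeling of a finite set $X$, and that $P$ is uniform on $X$. Then $\mathcal R_m$ is at least the expected fraction of sample points that occur only once. This is at least $1-(m-1)/|X|$, so the sample complexity at accuracy $1/2$ exceeds $|X|/2$.

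If $L>c_\varepsilon N$, take $X=\{0,\pi/2\}^N$ and any two layers. The states (2) are then orthonormal, so every labeling is realized. Every schedule also satisfies $\mathcal R_m\le\sqrt{2^N/m}$, and the theorem follows. From now on we assume $L\le c_\varepsilon N$, with $c_\varepsilon$ sufficiently small.

*Parameters.* Set

$$
k=\lceil k_0\rceil+\lceil\log_2(8/\varepsilon)\rceil,\qquad Q=\sum_{l\le2k}\binom Nl,\qquad\ell=\lceil\log_2Q\rceil .
$$

We have $k\le C_\varepsilon k_0\le N/2$ and $\ln(eN/k_0)\le2\ln(eu)$. Consequently,

$$
\ln Q\le2k\ln\frac{eN}{2k}\le C_\varepsilon L .
$$

By the choice of $c_\varepsilon$, we may assume $\ell\le N/2$ and $N\ge64$. Further, set

$$
b=\lceil3\sqrt{N/k}\rceil,\qquad J=\lfloor N/(2b)\rfloor,\qquad n=Jb,\qquad\theta=\frac{\pi}{4b}.
$$

Then $n\le N/2$, and

$$
J\ge\frac{\sqrt{Nk}}{16}\ge\frac{\Gamma(N,L)}{16},\qquad\frac{2e\theta^2n}{k}\le\frac14 . \tag{6}
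$$

Choose $g_1,\dots,g_n\in\mathbb F_2^\ell$ such that any $2k$ or fewer of them are linearly independent. A greedy choice works, since fewer than $Q\le2^\ell$ vectors are excluded at each step.

*The distribution.* Draw a key $h\in\mathbb F_2^\ell$ and a message $s\in\mathbb F_2^J$ uniformly and independently. Layer $B$ consists of the first $n$ coordinates, divided into $J$ blocks of size $b$. For $j$ in block $l$, put

$$
y_j=(-1)^{g_j\cdot h+s_l},\qquad x^{(j)}=\theta y_j\bmod2\pi .
$$

Layer $A$ consists of all other coordinates. Of these, $\ell$ take the values $\pi h_1/2,\dots,\pi h_\ell/2$, and the rest are zero. The support has $2^{\ell+J}$ points. Writing $y_T=\prod_{j\in T}y_j$, we have

$$
\mathbb E\,y_T=0\qquad\text{for }1\le|T|\le2k. \tag{7}
$$

*The schedule $(A,B)$.* Apply layer $A$ to qubits in the state $|+\rangle$, followed by Hadamard gates. Up to a phase, this writes $h$ into a register. Controlled on this register, prepare in each block the state $(|w\rangle+|\bar w\rangle)/\sqrt2$, where $w_j=g_j\cdot h$ and $\bar w$ is the complementary bit string. Layer $B$ maps the state of block $l$ to

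$$
\frac{1}{\sqrt2}\Big(e^{-i(-1)^{s_l}\pi/4}|w\rangle+e^{i(-1)^{s_l}\pi/4}|\bar w\rangle\Big).
$$

The two values of $s_l$ give orthogonal states. Distinct pairs $(h,s)$ thus give orthonormal outputs, and a suitable $M$ realizes any labeling. It follows that $m_{(A,B)}(1/2)\ge2^{\ell+J-1}\ge2^J$.

*The schedule $(B,A)$.* Label the computational basis of the qubits of $B$ by their $Z$-eigenvalues. The state after this layer has the form

$$
\psi(y)=\sum_{z\in\{\pm1\}^n}e^{-i\theta\langle z,y\rangle}|z\rangle\otimes v_z,\qquad\sum_z\|v_z\|^2=1 .
$$

The rest of the circuit depends on the input only through $h$. Hence $f(x)=\langle\psi(y)|M_h|\psi(y)\rangle$ with $\|M_h\|\le1$.

Replace each exponential by its Taylor polynomial of degree $k-1$. Call the resulting vector $\tilde\psi(y)$ and the resulting function $\tilde f$. Then

$$
\|\psi(y)-\tilde\psi(y)\|^2\le q(y):=\sum_z\|v_z\|^2\frac{(\theta\langle z,y\rangle)^{2k}}{(k!)^2}.
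$$

The polynomial $q$ is nonnegative and has degree at most $2k$. By the moment bound in Appendix A and by (6), its mean over the full cube $\{\pm1\}^n$ is at most $(2\theta^2n)^k/k!\le4^{-k}$. All of its coefficients in the basis $\{y_T\}$ therefore have modulus at most $4^{-k}$.

For a sample of size $m\ge Q^2$, let $\hat y_T$ be the sample mean of $y_T$, and put $\zeta=\sum_{1\le|T|\le2k}|\hat y_T|$. By (7), $\mathbb E\,\zeta\le Q/\sqrt m\le1$. Simultaneously for all circuits,

$$
\frac1m\sum_{i=1}^m\|\psi(y(x_i))-\tilde\psi(y(x_i))\|^2\le4^{-k}(1+\zeta). \tag{8}
$$

By (5) and Jensen's inequality, replacing $f$ by $\tilde f$ changes the Rademacher complexity by at most $2\sqrt2\cdot2^{-k}+2\cdot4^{-k}\le\varepsilon/2$.

For fixed $h$, the function $\tilde f$ is a polynomial in $y$ of degree at most $2k$. Its coefficients are bounded by the mean of $\|\tilde\psi\|^2$ over the cube, which is at most $4$. Thus $\tilde f$ is a combination of at most $2^\ell Q\le2Q^2$ fixed functions $\mathbf 1[h=h']\,y_T$, with coefficients in $[-4,4]$. We conclude that

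$$
\mathcal R_m(\mathcal F_{(B,A)})\le\frac\varepsilon2+\frac{8Q^2}{\sqrt m}.
$$

This is at most $\varepsilon$ for $m=\lceil256Q^4/\varepsilon^2\rceil\le e^{C_\varepsilon L}$. $\blacksquare$

Multiplying $L$ by a constant, within the range in (1), changes $\Gamma(N,L)$ by at most a constant factor. For fixed $\kappa$ and fixed $\varepsilon\le1/34$, Theorems 5 and 7 therefore match up to the constant in the exponent. This answers question (a). The choice $L=\Theta(\ln N)$ gives the gap between $\mathrm{poly}(N)$ and $2^{\Theta(\sqrt N)}$.

### 6.2 Independent features

We turn to question (b). For independent coordinates, define

$$
p_j=\frac{1-|\mathbb E\,e^{2ix^{(j)}}|}{2},\qquad H=-\sum_{j=1}^N\big[p_j\ln p_j+(1-p_j)\ln(1-p_j)\big].
$$

**Theorem 8 (Sample complexity for independent features).** *Let $P$ be a product distribution, let $0<\varepsilon\le1/32$, and put $\Lambda=\ln(N/\varepsilon)$. Then every schedule $\tau$ satisfies*

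$$
\big|\ln m_\tau(\varepsilon)-H\big|\le C\big(\Lambda\sqrt H+\Lambda^2\big).
$$

*Proof.* Subtract a constant from each $x^{(j)}$ to obtain an angle $\theta_j$ with $\mathbb E\,e^{2i\theta_j}=1-2p_j$. The corresponding fixed rotations can be absorbed into the trainable gates. We then have

$$
\mathbb E\sin\theta_j\cos\theta_j=0,\qquad\mathbb E\sin^2\theta_j=p_j. \tag{9}
$$

Let $T\subseteq[N]$ contain each $j$ independently with probability $p_j$, and write $p(T)$ for its law. We omit all sets with $p(T)=0$, whose terms below vanish almost surely. By (9), the numbers $p(T)$ are the nonzero eigenvalues of $\bar\rho$.

*Concentration.* With $w_j=\ln((1-p_j)/p_j)\ge0$, we have $-\ln p(T)-H=\sum_jw_j(\mathbf 1[j\in T]-p_j)$. The logarithm of the moment generating function of this sum at $\lambda$ is at most

$$
\frac{\lambda^2}{2}\sum_jp_jw_j^2e^{|\lambda|w_j}.
$$

Suppose $|\lambda|\le1/(4\ln N)$. The indices with $p_j\ge N^{-4}$ contribute at most $4eH\ln N$ to the last sum. Each other index contributes at most $p_j^{1/2}\ln^2(1/p_j)\le C/N$. The exponential Markov inequality now gives

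$$
\Pr\big[\,|{-\ln p(T)}-H|>t\,\big]\le\delta:=\frac{\varepsilon^2}{300N},\qquad t=C(\Lambda\sqrt H+\Lambda^2). \tag{10}
$$

*Lower bound.* If $\mathcal R_m(\mathcal F_\tau)\le1/32$, Lemma 2 gives a subspace of dimension at most $m$ with $\operatorname{Tr}[\Pi_V\bar\rho]\ge1/4$. By (10), the $m$ largest eigenvalues of $\bar\rho$ sum to at most $\delta+me^{-H+t}$. Hence $m\ge e^{H-t}/8$.

*Upper bound: truncating the circuit.* Splitting the layers can only enlarge $\mathcal F_\tau$. We may therefore assume that the gates are applied one at a time, and relabel them in the order $1,\dots,N$. Let

$$
G=\{T:p(T)\ge e^{-H-t}\}.
$$

Then $|G|\le e^{H+t}$ and $\Pr[T\notin G]\le\delta$. Since $p_j\le1/2$, the family $G$ is closed under taking subsets.

After $j$ encoding gates and the trainable gate that follows them, the state is

$$
\psi_j=\sum_{T\subseteq[j]}a_{j,T}\,v_{j,T},\qquad a_{j,T}=\prod_{l\in T}\sin\theta_l\prod_{l\in[j]\setminus T}\cos\theta_l,
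$$

where the $v_{j,T}$ are unit vectors independent of $x$. For fixed $j$, the functions $a_{j,T}$ are orthogonal in $L^2(P)$ by (9). Their squared norms form the law of the random set restricted to $[j]$.

Let $\tilde\psi_j$ retain only the terms with $T\in G$. Applying step $j$ of the circuit to $\tilde\psi_{j-1}$ gives $\tilde\psi_j+\xi_j$, where

$$
\xi_j=\sum_{T\in\partial_j}a_{j,T}v_{j,T},\qquad\partial_j=\{T\subseteq[j]:T\notin G,\ T\setminus\{j\}\in G\}.
$$

Every step is unitary for each input. Therefore, pointwise,

$$
\|\psi_N-\tilde\psi_N\|^2\le\Big(\sum_j\|\xi_j\|\Big)^2\le N\sum_j\|\xi_j\|^2. \tag{11}
$$

Put $\beta_j=\sum_{T\in\partial_j}\mathbb E\,a_{j,T}^2$. This is the probability that the initial segments of the random set first leave $G$ at step $j$. Thus $\sum_j\beta_j\le\delta$.

*Upper bound: passing to the sample.* For $j\ge1$, let $\chi_j(x)$ be the vector of the functions $a_{j,T}$ with $T\in\partial_j$, each normalized in $L^2(P)$. Let $\chi_0(x)$ be the vector of the normalized functions $a_{N,T}$ with $T\in G$. Each of these vectors has at most $|G|$ entries and satisfies $\mathbb E\,\chi_j\chi_j^{\mathsf T}=I$. None depends on the trainable gates. Moreover,

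$$
\xi_j=K_j\chi_j,\qquad\tilde\psi_N=K_0\chi_0,
$$

for matrices with $\|K_j\|_F^2=\beta_j$ and $\|K_0\|_F\le1$.

Set $R=4(N+1)|G|/\varepsilon$, and let $X$ be the event that $\|\chi_j\|^2\le R$ for all $j$. By Markov's inequality, points outside $X$ contribute at most $\varepsilon/4$ to $\mathcal R_m$. Define

$$
\Sigma_j=\frac1m\sum_{i:\,x_i\in X}\chi_j(x_i)\chi_j(x_i)^{\mathsf T}.
$$

For $m\ge R\ln(2|G|)$, the matrix Chernoff bound gives $\mathbb E\|\Sigma_j\|\le3$. By (11), simultaneously for all circuits,

$$
\frac1m\sum_{i:\,x_i\in X}\|\psi_N(x_i)-\tilde\psi_N(x_i)\|^2\le N\sum_{j\ge1}\beta_j\|\Sigma_j\| . \tag{12}
$$

By (5), the truncation costs at most $2\sqrt{3N\delta}+3N\delta\le\varepsilon/4$ in Rademacher complexity.

The truncated output is $\chi_0^{\mathsf T}K_0^\dagger MK_0\chi_0$, and $\|K_0^\dagger MK_0\|_1\le1$. By trace-norm duality and the matrix Khintchine inequality, its contribution is at most

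$$
\frac1m\,\mathbb E\Big\|\sum_{i:\,x_i\in X}\sigma_i\chi_0(x_i)\chi_0(x_i)^{\mathsf T}\Big\|\le\sqrt{\frac{6R\ln(2|G|)}{m}} .
$$

This is at most $\varepsilon/2$ once $m\ge24R\ln(2|G|)/\varepsilon^2$. Since $\ln(2|G|)\le N+1$, we obtain $\ln m_\tau(\varepsilon)\le H+t+C\Lambda$. $\blacksquare$

For example, let $p_j=N^{-1/2}$ for all $j$, and fix $\varepsilon$. The frequency count is $3^N$. The bound of Ref. [10], applied to the single embedding (2), is $\exp\Theta(N^{3/4})$. Theorem 8 shows that the sample complexity is $\exp\big((1/2+o(1))\sqrt N\ln N\big)$ for every schedule, even with arbitrary trainable gates.

**Remark 9 (Reversing a fully sequential circuit).** If $L\ge\ln^2N$, Theorem 7 also holds with one gate per layer, for any order that puts $A$ before $B$ and its exact reverse. To see this, increase $k$ by $\lceil\log_2N\rceil$, which preserves $k\le C_\varepsilon k_0$. The lower bound is unaffected by splitting layers.

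For the upper bound, truncate the $n$ steps of $B$ as in the last proof, with $G=\{T:|T|<k\}$. The normalized functions are now the $y_T$, so $\|\Sigma_j\|\le1+\zeta$ without discarding any sample points. By (6), $\sum_j\beta_j\le\binom nk\theta^{2k}\le8^{-k}$. Since $N8^{-k}\le4^{-k}$, inequality (12) implies (8). The truncated state has degree less than $k$ and mean squared norm at most one on the cube, so the rest of the proof applies unchanged.

## 7 Discussion

Theorem 7 limits what a generalization bound can achieve if it knows only the encoding strategy and the data distribution. Such a bound must assign the same value to the schedules $(A,B)$ and $(B,A)$. For one of them, it can overestimate the sample complexity by a factor $2^{\Omega(\sqrt N)}$. Knowing the number of layers does not help, since both schedules have two. The schedule is thus a hyperparameter in its own right for structural risk minimization.

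The smaller sample complexity comes with less expressivity on the data. Our results do not single out a best order, and the empirical risk must still be taken into account. Theorem 5 does bound the statistical cost of searching for one, because it applies to the union of all schedules.

Like the bounds of Ref. [1], our results concern an unrestricted trainable part. For an architecture with few trainable gates, the bound of Ref. [7] applies to every order and limits the size of the effect. The constants in Lemma 3 are large and have not been optimized. The distribution in Theorem 7 is built for the purpose, and we make no claim about the size of the effect on common data sets.

Two questions remain open. Our optimality result uses $d=N$, and a better bound may hold when many gates encode each of a few features. It would also be useful to know which forms of weak dependence between features preserve the conclusion of Theorem 8.

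## 8 Conclusion

We have determined how strongly the sample complexity of a PQC-based model can depend on the order of its encoding gates. With $N$ gates of bounded locality, reordering can turn $e^{O(L)}$ samples into $\exp\Theta\big(\sqrt{NL/\ln(eN/L)}\big)$ samples, and exchanging two layers of Pauli rotations already attains this maximum. For independent features with one Pauli rotation each, all orders obey the same entropy formula.

## Appendix A: Auxiliary results

We use the following standard facts.

**Chernoff bound.** A sum of independent Bernoulli variables with total mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

**Moment bound.** For $y$ uniform on $\{\pm1\}^n$ and fixed $z\in\{\pm1\}^n$,

$$
\mathbb E\langle z,y\rangle^{2k}\le(2k-1)!!\,n^k\le2^kk!\,n^k .
$$

**Nets** ([24], Corollary 4.2.13). The unit sphere of $\mathbb R^n$ has a Euclidean $\eta$-net with at most $(1+2/\eta)^n$ points.

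**Matrix Chernoff bound** ([23], Theorem 5.1.1). For independent positive semidefinite $n\times n$ matrices $X_i$ with $\|X_i\|\le R$,

$$
\mathbb E\Big\|\sum_iX_i\Big\|\le(e-1)\Big\|\sum_i\mathbb EX_i\Big\|+R\ln n .
$$

**Matrix Khintchine inequality** ([23], Theorem 4.1.1). For fixed Hermitian $n\times n$ matrices $X_i$,

$$
\mathbb E_\sigma\Big\|\sum_i\sigma_iX_i\Big\|\le\Big(2\ln(2n)\Big\|\sum_iX_i^2\Big\|\Big)^{1/2}.
$$
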